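# Convergence of Information-Theoretic Metric Learning without Slack Variables or Interior Points

Claude

*Autonomous unpublished manuscript*

## Abstract

This article determines whether the Bregman iteration of Information-Theoretic Metric Learning (ITML) converges when its hard constraints are satisfied only by singular matrices. In uniformly random order it converges almost surely, on every feasible instance, to a feasible metric of maximum rank. Moreover, $t$ steps on $m$ hard constraints are asymptotically equivalent to solving ITML exactly with slack parameter $\gamma=2t/m$. In cyclic order the iteration converges when the singularity degree is one. For singularity degree two, we construct a feasible instance on which it never converges.

## 1 Introduction

Nearest neighbor classification and clustering both require a distance between data. Metric learning chooses a squared distance $(x-y)^TA(x-y)$, with $A\succeq0$, that is small on similar pairs and large on dissimilar pairs. ITML, due to Davis et al. [7] and built on Kulis et al. [13], selects the admissible matrix closest to a prior $A_0\succ0$ in the LogDet divergence

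$$D(A,B)=\operatorname{tr}(AB^{-1})-\log\det(AB^{-1})-n.$$

Let $v_1,\dots,v_m\in\mathbb R^n\setminus\{0\}$ be the differences of the constrained pairs, divided by the square roots of their thresholds. Put $p_i(A)=v_i^TAv_i$, and let $\delta_i=1$ for a similar pair and $\delta_i=-1$ for a dissimilar pair. The problem is

$$\min_{A\in\mathcal F}D(A,A_0),\qquad \mathcal F=\{A\succeq0:\ \delta_i(p_i(A)-1)\le0\ \ \forall i\}.\tag{1}$$

With $h(x)=x-\log x-1$, its relaxation by slack variables is

$$\min_{A,\xi}\ D(A,A_0)+\gamma\sum_ih(\xi_i)\quad\text{subject to}\quad\delta_i(p_i(A)-\xi_i)\le0\ \ \forall i.\tag{2}$$

Both are treated by the Bregman iteration [3, 4]. Choi, Min and Lee [5] analyzed the well-posedness, duality and convergence of (2), and corrected the printed update formula.

Their analysis uses the fact that (2) always has a positive definite feasible point. The general results on Bregman projections [1, 12] need the same assumption when applied to LogDet. So do the results on Gaussian iterative proportional scaling [10, 15], where it means that the maximum likelihood estimate exists. For the Kullback–Leibler divergence on a finite set, Csiszár [6] showed in 1975 that no interior point is needed. His argument relies on the divergence being finite at the boundary. In contrast, if all matrices in $\mathcal F$ are singular, the objective of (1) is identically $+\infty$, although every step of the algorithm remains well defined.

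Our purpose is to settle this case. Assuming only $\mathcal F\ne\emptyset$, we prove the following.

- In random order the iterates converge almost surely. They follow the solutions of (2) along $\gamma=2t/m$ with vanishing *relative* error, even in the directions that collapse (Theorem 2).
- In almost cyclic order the iterates are bounded, and all limit points are feasible and of maximum rank. They converge if the singularity degree is one (Theorem 3).
- In a fixed cyclic order they need not converge (Theorem 4).

The positive results also hold for Gaussian iterative proportional scaling.

The closest earlier work on the boundary concerns paths of exact minimizers. Sremac, Woerdeman and Wolkowicz [16] proved that a perturbed maximum determinant path converges to a feasible matrix of maximum rank. Halická, de Klerk and Roos [8] proved convergence of the central path by algebraic geometry, and showed that its limit need not be the analytic center. Section 3.1 adapts these ideas to (2), and Section 4 exploits the latter phenomenon. Ji et al. [11] showed that gradient descent and the regularization path share a limiting direction when an infimum is not attained. Here the limiting direction of the multipliers does not determine the metric, so a finer comparison is needed.

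Section 2 describes the iteration through its dual. Section 3 contains the convergence theorems, and Section 4 the counterexample.

## 2 Bregman Iteration

Throughout, $\mathcal F\neq\emptyset$. Positive constants $c,C$ may depend on the instance and may change from line to line.

The iteration starts from $A=A_0$ and $\lambda=0$. A step on constraint $i$, which is the case $\gamma=\infty$ of the ITML update, reads

$$\alpha=\min\Big(\lambda_i,\ \delta_i\Big(\frac1{p_i}-1\Big)\Big),\qquad\lambda_i\leftarrow\lambda_i-\alpha,\qquad A\leftarrow A+\frac{\delta_i\alpha}{1-\delta_i\alpha p_i}Av_iv_i^TA.\tag{3}$$

Put $S_0=A_0^{-1}$ and

$$S(\lambda)=S_0+\sum_i\lambda_i\delta_iv_iv_i^T,\qquad A(\lambda)=S(\lambda)^{-1},\qquad f(\lambda)=\delta\cdot\lambda-\log\det S(\lambda)$$

on $\Omega=\{\lambda\ge0:S(\lambda)\succ0\}$. The gradient $g$ of $f$ has entries $g_i=\delta_i(1-p_i(A(\lambda)))$. Step (3) preserves $A=A(\lambda)$ and minimizes $f$ over $\lambda_i\ge0$. Direct computation gives

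$$f(\lambda)-f(\mu)-g(\mu)\cdot(\lambda-\mu)=D(A(\mu),A(\lambda)),\tag{4}$$

$$\delta\cdot\lambda\ge\langle S(\lambda)-S_0,X\rangle\qquad(X\in\mathcal F).\tag{5}$$

Since $D(A,B)$ is the sum of $h$ over the eigenvalues of $AB^{-1}$,

$$D(A,B)\le\sigma^2\le K\quad\Longrightarrow\quad e^{-C_K\sigma}B\preceq A\preceq e^{C_K\sigma}B.\tag{6}$$

**Lemma 1.** *Suppose a step on constraint $i$ changes $A$ to $A'$, changes $\lambda_i$ by $d_i$, and decreases $f$ by $P_i$. Then:*

(a) $|d_i|\le\sqrt{2P_i}+2P_i$.

(b) $D(A',A)\le P_i$.

(c) *If $P_i\le1$ and $y\ge0$, then $(d_i+g_i)(\lambda_i-y)\le CP_i(1+\lambda_i+y)$, where $g_i,\lambda_i$ are taken before the step.*

*Proof.* Drop the index, and let $s=1/p(A)$ and $s'=1/p(A')=s+\delta d$. The number $s'$ lies between $s$ and $1$, and $P=h(s)-h(s')$. Integrating $h'$ gives $P\ge d^2/(2+2|d|)$, which proves (a). Part (b) follows from $P=h(s/s')+h'(s')(s-s')\ge h(s/s')=D(A',A)$.

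For (c), if $s'=1$, then $|d+g|=(p-1)^2/p\le CP$. Otherwise $d=-\lambda$ and $g\ge p\lambda$. In that case

$$g\lambda=h'(s)(s-s')=P+h(s'/s)\le CP,\qquad g-\lambda\ge(p-1)\lambda\ge-g\lambda.$$

Hence $(g-\lambda)(\lambda-y)\le g\lambda(1+y)\le CP(1+y)$. □

We use two classical facts. First, a semialgebraic function of one variable has a convergent Puiseux expansion at infinity, which can be differentiated termwise [2]. Second, the distance from a point to a nonempty polyhedron is at most a constant times the violation of its defining linear system (Hoffman [9]).

## 3 Mathematical analysis on ITML without slack

We first identify a candidate limit by letting $\gamma\to\infty$ in (2). We then compare the random and the cyclic iterations with this path.

### 3.1 Well-posedness of the limit

Let $\hat A(\gamma)$ be the optimal matrix of (2). The dual objective is $f(\lambda)+\gamma\sum_ih(1-\delta_i\lambda_i/\gamma)$. It is strictly convex. Its sublevel sets are compact, because (5) gives $f\ge-C-n\log(1+|\lambda|)$. Denote its minimizer by $\mu=\mu(\gamma)$, and put

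$$\xi_i=(1-\delta_i\mu_i/\gamma)^{-1},\qquad\zeta_i=\delta_i(\xi_i-1)=\xi_i\mu_i/\gamma.$$

The optimality conditions

$$g(\mu)+\zeta\ge0,\qquad\mu\cdot(g(\mu)+\zeta)=0\tag{7}$$

are the KKT conditions of (2). Thus $\hat A(\gamma)=A(\mu(\gamma))$.

**Lemma 2.** *For every $X\in\mathcal F$,*

$$\mu\cdot\zeta+\langle S_0,\hat A\rangle+\langle\hat A^{-1},X\rangle\le n+\langle S_0,X\rangle,\tag{8}$$

*and $\delta\cdot\mu$ is bounded. There are a vector $u\ge0$ and numbers $c_0\in\mathbb R$, $\varepsilon\in(0,\frac14]$ such that, with $\kappa=|u|^2$ and $\gamma\to\infty$,*

$$\begin{aligned}\mu&=u\sqrt\gamma+O(\gamma^{1/2-\varepsilon}),&\zeta&=u/\sqrt\gamma+O(\gamma^{-1/2-\varepsilon}),\\ \mu'&=\zeta/2+O(\gamma^{-1/2-\varepsilon}),\qquad&f(\mu)&=c_0-\tfrac\kappa2\log\gamma+O(\gamma^{-\varepsilon}).\end{aligned}\tag{9}$$

*Proof.* We have $\mu\cdot g(\mu)=\delta\cdot\mu-n+\langle S_0,\hat A\rangle$. So (7) gives $\mu\cdot\zeta+\langle S_0,\hat A\rangle+\delta\cdot\mu=n$. Together with (5), this proves (8) and bounds $\delta\cdot\mu$.

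Since $\mu_i\zeta_i=\gamma(\xi_i-1)^2/\xi_i$, it follows that $\xi_i=1+O(\gamma^{-1/2})$, $\mu=O(\sqrt\gamma)$ and $\zeta=\mu/\gamma+O(1/\gamma)$. By (7), $\mu(\gamma)$ is semialgebraic, and its Puiseux expansion yields the first three formulas. Each $\mu_i$ is eventually positive or eventually zero. Therefore

$$\frac d{d\gamma}f(\mu)=-\zeta\cdot\mu'=-\frac\kappa{2\gamma}+O(\gamma^{-1-\varepsilon}),$$

which gives the last formula. □

**Theorem 1.** *As $\gamma\to\infty$, $\hat A(\gamma)$ converges to a matrix $\hat A(\infty)\in\mathcal F$ whose range contains the range of every $X\in\mathcal F$. Moreover, $\kappa>0$ if and only if all matrices in $\mathcal F$ are singular.*

*Proof.* By (8), $\hat A(\gamma)$ is bounded and $\hat A(\gamma)\succeq X/(n+\langle S_0,X\rangle)$. A bounded semialgebraic path converges, and the limit is feasible because $\xi_i\to1$. Finally, $\log\det\hat A(\gamma)=f(\mu)-\delta\cdot\mu=-\frac\kappa2\log\gamma+O(1)$. □

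We measure the distance to this path by

$$G(\lambda,\gamma)=f(\lambda)-f(\mu(\gamma))+\zeta(\gamma)\cdot(\lambda-\mu(\gamma)).$$

By (4), (7) and (9), for $\lambda\in\Omega$ and $\gamma\ge1$,

$$D(\hat A(\gamma),A(\lambda))\le G(\lambda,\gamma)=f(\lambda)+\frac\kappa2\log\gamma+\frac{u\cdot\lambda}{\sqrt\gamma}-c_0-\kappa+O\Big(\gamma^{-\varepsilon}\Big(1+\frac{|\lambda|}{\sqrt\gamma}\Big)\Big).\tag{10}$$

Taking $\gamma=\rho^2$ gives

$$f(\lambda)+\kappa\log\rho\ge-C\qquad\text{whenever }\rho\ge\max(1,|\lambda|).\tag{11}$$

### 3.2 Convergence in random order

In this subsection, $\lambda^t$ and $A^t$ are the iterates after $t$ steps.

**Lemma 3.** *Uniformly over all orders, for $t\ge2$ and $0\le s\le t$,*

$$f(0)-f(\lambda^t)\le C\log t,\qquad|\lambda^t-\lambda^s|\le C\sqrt{(t-s)\log t}+C\log t.$$

*Proof.* Let $J=f(0)-f(\lambda^t)$. Lemma 1(a) and Cauchy–Schwarz give $|\lambda^t-\lambda^s|\le\sqrt{2(t-s)J}+2J$. By (11), $J\le C+\kappa\log(1+\sqrt{2tJ}+2J)$, so $J\le C\log t$. □

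Now choose the constraints independently and uniformly, and put $G_t=G(\lambda^t,2t/m)$.

**Lemma 4.** $\ \sum_{1\le t\le T}\mathbb E\min(G_t,1)\le CT^{1-\varepsilon/2}$.

*Proof.* It suffices to consider $t$ beyond a fixed constant. Write $\mu_t,\zeta_t$ for the values at $\gamma=2t/m$, and let $z_t=\lambda^t-\mu_t$. Both $|\lambda^t|$ and $|\mu_t|$ are $O(\sqrt{t\log t})$.

Let $d=(d_i)$ collect the $m$ possible steps from $\lambda^t$, and let $P^t=\sum_iP_i$. The conditional mean of $\lambda^{t+1}-\lambda^t$ is $d/m$, and that of the decrease of $f$ is $P^t/m$. Lemma 3 therefore gives

$$P^t\le C\log t,\qquad\sum_{t\le T}\mathbb EP^t\le C\log T.$$

We claim that

$$(d-\zeta_t)\cdot z_t\le-\min(G_t,1)+CP^t\sqrt{t\log t}.$$

If $P^t\le1$, this follows from Lemma 1(c) and from the convexity inequality $g(\lambda^t)\cdot z_t\ge f(\lambda^t)-f(\mu_t)=G_t-\zeta_t\cdot z_t$. If $P^t>1$, it follows from $|d|+|\zeta_t|\le CP^t$.

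By (9), $\mu_{t+1}-\mu_t=\zeta_t/m+O(t^{-1/2-\varepsilon})$. This is the reason for the choice $\gamma=2t/m$. Also $|d|^2\le CP^t\log t$. Expanding the square, we obtain

$$\mathbb E\big[|z_{t+1}|^2\mid\lambda^t\big]\le|z_t|^2-\frac2m\min(G_t,1)+CP^t\sqrt{t\log t}+Ct^{-\varepsilon}\sqrt{\log t}.$$

Take expectations and sum over $t$. □

**Theorem 2.** *Let $\mathcal F\ne\emptyset$, and run (3) in uniformly random order. There is $\eta>0$, depending only on the instance, such that almost surely*

$$\big\|\hat A(2t/m)^{-1/2}\,A^t\,\hat A(2t/m)^{-1/2}-I\big\|=O(t^{-\eta}).$$

*In particular, $A^t\to\hat A(\infty)$ almost surely.*

*Proof.* By Lemma 4 and a dyadic decomposition, $Y=\sum_tt^{-1+\varepsilon/4}\min(G_t,1)$ has finite expectation. So $Y<\infty$ almost surely. For every large $t$ there is then an integer $s\in[t-t^{1-\varepsilon/8},t]$ with $G_s\le Yt^{-\varepsilon/8}$.

Since $f(\lambda^t)\le f(\lambda^s)$, formula (10) and Lemma 3 give

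$$G_t-G_s\le\frac\kappa2\log\frac ts+C\Big|\frac{\lambda^t}{\sqrt t}-\frac{\lambda^s}{\sqrt s}\Big|+Ct^{-\varepsilon}\sqrt{\log t}\le Ct^{-\varepsilon/16}\sqrt{\log t}.$$

Thus $G_t=O(t^{-\varepsilon/17})$. Apply (10), (6) and Theorem 1. □

The hypothesis cannot be weakened. Each constraint holds immediately after it is visited, so any limit belongs to $\mathcal F$.

### 3.3 Convergence in cyclic order

An order is *almost cyclic* if it splits into sweeps of bounded length, each visiting every constraint. From now on superscripts count sweeps, and constants may depend on the length bound. In the next two lemmas, any starting point $\lambda^0\in\Omega$ is allowed. Put

$$\sigma_k=\sqrt{f(\lambda^k)-f(\lambda^{k+1})},\qquad\rho_k=\max(1,|\lambda^0|,\dots,|\lambda^k|),\qquad\Phi_k=f(\lambda^k)+\kappa\log\rho_k.$$

By Lemma 1(a), the total length of the steps in sweep $k$ is at most $C(\sigma_k+\sigma_k^2)$.

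**Lemma 5.** *If $\sigma_k\le K$, then $g_i(\lambda^{k+1})\ge-C_K\sigma_k$ for all $i$, and for all $y\in\Omega$,*

$$f(\lambda^{k+1})-f(y)+D(A^{k+1},A(y))\le C_K\sigma_k|\lambda^{k+1}-y|.$$

*Proof.* After the last visit to $i$ in the sweep, $g_i\ge0$, with equality if $\lambda_i>0$. By Lemma 1(b) and (6), the remaining steps multiply $p_i$ by $e^{O(\sigma_k)}$. So at the end $g_i\ge-C\sigma_k$, and $|g_i|\le C\sigma_k$ if $\lambda_i>0$. This bounds $g(\lambda^{k+1})\cdot(\lambda^{k+1}-y)$, which equals the left side by (4). □

**Lemma 6.** *Let $\kappa>0$ and $\Phi_0\le K$. With constants that depend on $\lambda^0$ only through $K$,*

$$|\Phi_k|+\sigma_k\le C,\qquad\rho_k^2\asymp\rho_0^2+k,\qquad\sum_{j\le l<k}\sigma_l^2\le C+\kappa\log\frac{\rho_k}{\rho_j}.$$

*Proof.* We have $\Phi_k\ge-C$ by (11), and

$$\Phi_{k+1}-\Phi_k\le-\sigma_k^2+\kappa\log\big(1+C(\sigma_k+\sigma_k^2)/\rho_k\big).\tag{12}$$

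Suppose $\Phi_{k+1}>\Phi_k$. Then (12) first gives $\sigma_k\le C$, and next $\sigma_k\le C/\rho_k\le C/\rho_{k+1}$. Lemma 5 with $y=\mu(\rho_{k+1}^2)$, together with (9), yields $\Phi_{k+1}\le C$.

Hence $\Phi_{k+1}\le\max(\Phi_k,C)$ in all cases. So $\Phi_k$ is bounded, and then $\sigma_k$ is bounded by (12). The sum in the statement equals $\Phi_j-\Phi_k+\kappa\log(\rho_k/\rho_j)$, which proves its bound.

Next take $y=\mu(M^2\rho_{k+1}^2)$ with a large constant $M$. Then $f(\lambda^{k+1})-f(y)\ge\kappa\log M-C\ge1$, so Lemma 5 gives $\sigma_k\ge c/\rho_{k+1}$.

Consider the sweeps from $j$ until $\rho$ first reaches $2\rho_j$. Their values $\sigma_l^2$ sum to $O(1)$, and each is at least $c/\rho_j^2$. So there are at most $C\rho_j^2$ of them. Since $\rho_j\le C\sum\sigma_l$, Cauchy–Schwarz shows that there are at least $c\rho_j^2$. Thus $\rho_k^2\asymp\rho_0^2+k$. □

Let $V$ be the range of $\hat A(\infty)$, and suppose $V\neq\mathbb R^n$. Following Sturm [17], we say that the *singularity degree is one* if a single certificate exposes $V$. That is, there is $w\ge0$ with

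$$\delta\cdot w=0,\qquad Z_w:=\sum_iw_i\delta_iv_iv_i^T\succeq0,\qquad\ker Z_w=V.$$

The *violation* of $A$ is $\max_i(\delta_i(p_i(A)-1))_+$.

**Theorem 3.** *Let $\mathcal F$ be nonempty and consist of singular matrices, and run (3) in almost cyclic order.*

(i) *$c\hat A(k)\preceq A^k\preceq C\hat A(k)$ for $k\ge1$.*

(ii) *Every limit point is an element of $\mathcal F$ of maximum rank. The root mean square violation over sweeps $k,\dots,2k$ is $\Theta(k^{-1/2})$.*

(iii) *If the singularity degree is one, the iterates converge to the minimizer over $\mathcal F$ of $\langle S_0,A\rangle-\log\det(A|_V)$.*

*Proof.* Part (i) follows from Lemma 6, (10) and (6).

*Step I: the violation.* The upper bound on its mean square follows from Lemmas 5 and 6. By Lemma 2, $\delta\cdot u=0$ and $Z_u=\lim S(\mu)/\sqrt\gamma\succeq0$. For large $k$, (i) and (7) then give the lower bound

$$-u\cdot g(\lambda^k)=\langle Z_u,A^k\rangle\ge c\langle Z_u,\hat A(k)\rangle=c\,u\cdot\zeta(k)\ge c/\sqrt k.$$

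*Step II: limit points.* For $j<k$, let $J=\sum_{j<l\le k}\sigma_l^2$. Lemma 5 at sweep $j$, with $y=\lambda^{k+1}$, bounds $J+D(A^{j+1},A^{k+1})$ by $C\sigma_j\sqrt{(k-j)J}$. Hence

$$J+D(A^{j+1},A^{k+1})\le C(k-j)\sigma_j^2.$$

Over the range $k/2\le j\le k-k^{3/4}$, we have $\sum\sigma_j^2\le C$ and $\sum1/(k-j)\ge c\log k$. So some $j=j(k)$ in this range satisfies $(k-j)\sigma_j^2\le C/\log k$. Consequently

$$\sigma_k\to0,\qquad A^{k+1}-A^{j+1}\to0,\qquad\sigma_j=o(j^{-3/8}).\tag{13}$$

All limit points are therefore feasible, and they have maximum rank by (i). Iterates within sweep $k$ differ from $A^k$ by $O(\sigma_k)$.

*Step III: degree one.* Use blocks for the decomposition $V\oplus V^\perp$. On $V$, the problem in (iii) has affine constraints and a positive definite feasible point. So it has a solution $Y$ and a multiplier $\lambda^*\ge0$ with $S(\lambda^*)_{11}=Y^{-1}$. As in (4), the function $f_1(\lambda)=\delta\cdot\lambda-\log\det S(\lambda)_{11}$ satisfies

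$$f_1(\lambda)\ge f_1(\lambda^*)+D(Y,S(\lambda)_{11}^{-1})\qquad(\lambda\in\Omega).$$

Take $\lambda=\lambda^{j+1}$ with $j=j(k)$, and write $S=S(\lambda)$ and $A=S^{-1}$. By (i), (8), (9) and Lemma 6, both $S_{11}$ and $\delta\cdot\lambda=f(\lambda)-\log\det A$ are bounded. Also $S_{22}=O(\sqrt j)$, so $S_{12}=O(j^{1/4})$. Hoffman's bound supplies $y\ge0$ with

$$\delta\cdot y=0,\qquad(Z_y)_{11}=0,\qquad(Z_y)_{12}=0,\qquad|\lambda-y|=O(j^{1/4}).$$

The certificate gives $\langle Z_w,A\rangle=-w\cdot g(\lambda)\le C\sigma_j$. Hence $A_{22}\to0$ and $S_{22}\succeq A_{22}^{-1}\succeq cj^{3/8}I$.

The blocks of $S(\lambda^*+y)$ are $Y^{-1}$, $O(1)$ and $S_{22}+O(j^{1/4})$. So $\lambda^*+y\in\Omega$ for large $j$, and Lemma 5 gives

$$f(\lambda)\le f(\lambda^*+y)+o(1)=f_1(\lambda^*)-\log\det S_{22}+o(1).$$

On the other hand, $f(\lambda)=f_1(\lambda)-\log\det S_{22}+\log\det(S_{11}A_{11})$, and $A_{11}\succeq S_{11}^{-1}$. Thus the nonnegative quantities $D(Y,S_{11}^{-1})$ and $\log\det(S_{11}A_{11})$ both tend to zero. Therefore $A_{11}\to Y$, and (13) finishes the proof. □

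### 3.4 Iterative proportional scaling

**Corollary 1.** *Theorems 1–3 hold for Gaussian iterative proportional scaling whenever the sample covariance blocks being fitted are invertible. In particular, in random order the fitted covariance converges almost surely, whether or not the maximum likelihood estimate exists.*

*Proof.* After normalization, the constraints are $p_i(A):=V_i^TAV_i=I$, and the sample covariance belongs to $\mathcal F$. The multipliers are unrestricted symmetric matrices, with $S=S_0+\sum V_i\lambda_iV_i^T$ and $f=\sum\operatorname{tr}\lambda_i-\log\det S$. A step has $g_i=I-p_i$, $d_i=I-p_i^{-1}$ and $P_i=\operatorname{tr}h(p_i^{-1})$. The case $s'=1$ of Lemma 1, applied to each eigenvalue, gives (a), (b) and $|d_i+g_i|\le CP_i$ for $P_i\le1$, in the Frobenius norm.

Use the slack penalty $\gamma\sum\operatorname{tr}h(\xi_i)$. Then $\xi_i=(I-\mu_i/\gamma)^{-1}$, $\zeta_i=\xi_i-I$ and $g(\mu)+\zeta=0$. The remaining arguments are unchanged, with the sign restrictions dropped. □

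## 4 A counterexample in cyclic order

We arrange for three multipliers to grow like $\sqrt k$. Their ratios determine three correlations of the metric, and the correlations in turn determine the speeds of growth. The resulting cyclic competition, similar in spirit to that of May and Leonard [14], never settles.

### 4.1 The instance

An equality $p(A)=1$ is imposed as a similar constraint followed by a dissimilar one. Whatever the two multipliers are, these two steps together minimize $f$ over their difference. So they perform the exact projection onto the equality.

Put $q=7560$ and $\chi=1220\sqrt{19/20}$. Regard $A$ as the covariance of centered Gaussian variables

$$a,\ e,\ b_1,b_2,b_3,\ x_1,x_2,x_3,\ y_1,\dots,y_q.$$

Write $\mathrm E$ for the corresponding expectation, and regard $S$ as a quadratic form in these variables. The index $i$ is now taken modulo 3. With $w=a+e$ and $x=x_1+x_2+x_3$, the constraints are:

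- $a$, $e$, $b_i$ and $b_i\pm x_i$ have variance $1$;
- $w$, $b_i+e$ and $w+x\pm y_j$ have variance $2$.

They force first $x_i=0$ and then $y_j=0$, so two rounds of certificates suffice. The matrix $X$ that is the identity on $a,e,b_1,b_2,b_3$ and zero elsewhere is feasible.

The sweep depends on an integer $N$. For each $i$ and each sign, it contains a *block* that visits the pair $(b_i\pm x_i,\ b_{i+1})$ $N$ times and then the pair $(b_i,\ b_{i+1})$ $N$ times. After these six blocks, it visits each remaining constraint once. Counting every visit as a separate constraint makes this an ordinary cyclic order.

Let $\mathcal L$ be the span of the squares of the constrained forms. For now, take any positive definite $S_0\in-2\chi a(b_1+b_2+b_3)+\mathcal L$. Given a scale $\rho\ge1$, each element of this affine space is uniquely written as

$$S=Q+\rho\sum_ir_ix_i^2+2\rho^{1/2}\sum_i\tau_ib_ix_i+\rho^{1/2}\sum_j\alpha_j(y_j^2+2wx+x^2)+2\rho^{1/4}\sum_j\beta_jy_j(w+x),$$

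where $Q\in-2\chi a\sum b_i+\operatorname{span}\{a^2,e^2,b_i^2,ae,b_ie\}$. Put $\omega=(Q,\tau,\alpha,\beta)$. Substituting $\rho^{-1/2}x_i$ for $x_i$ and $\rho^{-1/4}y_j$ for $y_j$ gives

$$\tilde S_\rho=Q+\sum_ir_ix_i^2+2\sum_i\tau_ib_ix_i+\sum_j\alpha_j(y_j^2+2wx+\rho^{-1/2}x^2)+2\sum_j\beta_jy_j(w+\rho^{-1/2}x),$$

which also makes sense for $\rho=\infty$. Since (5) is now an equality,

$$f=F_\rho(r,\omega)-(3+q/2)\log\rho-\langle S_0,X\rangle,\qquad F_\rho=\operatorname{tr}Q-\log\det\tilde S_\rho.\tag{14}$$

For $\theta\ge0$, define $c(\theta)\in(0,1)$ and $\nu(\theta)$ by

$$\frac c{1-c^2}+\theta c=\chi,\qquad\nu=1+\theta(2-c^2).$$

The function $c$ is strictly decreasing, and $\nu$ increases strictly from $1$ to $\infty$. For $r\in(0,\infty)^3$, there is thus a unique $\psi>0$ such that the numbers $\theta_i=\psi^2/r_i$ satisfy $\sum\nu(\theta_i)=3+q/2$. Put $c_i=c(\theta_i)$ and $\nu_i=\nu(\theta_i)$. These are smooth functions of $r$, invariant under scaling.

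**Lemma 7.** *The function $F_\infty(r,\cdot)$ has a unique critical point $\omega(r)$. Under the covariance $\tilde S_\infty^{-1}$ at this point, the variables $a,e,b_i$ have variance one, $e$ is uncorrelated with $a$ and the $b_i$, and*

$$\mathrm E\,ab_i=c_i,\qquad\mathrm E\,b_ib_{i+1}=c_ic_{i+1},\qquad\mathrm E\,x_i^2=\nu_i/r_i.$$

*Proof.* Uniqueness follows from strict convexity. Consider the positive definite form

$$a^2+e^2+\sum_i\frac{(b_i-c_ia)^2}{1-c_i^2}+\sum_ir_i\Big(x_i+\frac\psi{r_i}(w-c_ib_i)\Big)^2+\frac\psi q\sum_jy_j^2.$$

Its coefficient of $ab_i$ is $-2\chi$. So it equals $\tilde S_\infty$ with $\tau_i=-\psi c_i$, $\alpha_j=\psi/q$, $\beta_j=0$ and an admissible $Q$. The linear forms being squared are independent Gaussians, which gives the stated moments. It also gives

$$\mathrm E\,b_ix_i=\mathrm E\,y_jw=0,\qquad\mathrm E(y_j^2+2wx)=\frac q\psi-\frac2\psi\sum_i(\nu_i-1)=0.$$

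Hence all derivatives with respect to $\omega$ vanish. □

**Lemma 8.** *Uniformly in $\rho\in[1,\infty]$, the conditions $|r|\le K$ and $F_\rho\le K$ bound $\omega$, $\tilde S_\rho$ and $\tilde S_\rho^{-1}$. Moreover, $\kappa=3+q/2$.*

*Proof.* Positive definiteness gives $\alpha_j>0$. The minor on $a,x_1$ gives $(\sum\alpha_j)^2\le(K+\sum\alpha_j)\operatorname{tr}Q$. So $|r|\le K$ implies

$$\operatorname{tr}\tilde S_\rho\le C(1+\operatorname{tr}Q),\qquad F_\rho\ge\operatorname{tr}Q-C\log(2+\operatorname{tr}Q)\ge-C.$$

This proves the first claim. Applying the lower bound at $\mu(\rho^2)$, and comparing (9) with (14), gives $\kappa\le3+q/2$. Conversely, for fixed $r$ and large $\rho$, the point $(r,\omega(r))$ is represented by some $\lambda\in\Omega$ with $|\lambda|\asymp\rho$. Then (11) and (14) give $\kappa\ge3+q/2$. □

### 4.2 The limiting equation

Let $\ell_1,\dots,\ell_L$ be the forms visited in a sweep, and obtain $\bar\ell_l$ by setting all $x_i,y_j$ to zero. Using the moments in Lemma 7, let $T=T(c_1,c_2,c_3)$ be the lower triangular matrix with entries $(\mathrm E\,\bar\ell_l\bar\ell_{l'})^2$ for $l'\le l$.

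Let $W$ be the space of those $\Delta\in\mathbb R^L$ for which $\sum\Delta_l\ell_l^2$ is a combination of $x_1^2,x_2^2,x_3^2$, and let $\Pi\Delta\in\mathbb R^3$ be its coefficients. For $\Delta\in W$ we have $\sum\Delta_l\bar\ell_l^2=0$. Hence $(T+T^T-\operatorname{diag}T)\Delta=0$, and

$$\Delta\cdot T\Delta\ge\tfrac12|\Delta|^2.\tag{15}$$

So for each $\phi\in\mathbb R^3$ there is a unique $\Delta\in W$ with

$$\Delta'\cdot T\Delta=\Pi\Delta'\cdot\phi\qquad\forall\Delta'\in W.\tag{16}$$

Define $M_N\phi=\Pi\Delta$. The matrix $M_N$ depends continuously on $c_1,c_2,c_3$.

**Lemma 9.** *As $N\to\infty$, $M_N\to\operatorname{diag}\big(2/(1-c_i^4c_{i+1}^4)\big)$ uniformly for $c_1,c_2,c_3\in[0,c(0)]$.*

*Proof.* Let $o_l=\phi_i$ if $\ell_l=b_i\pm x_i$, and $o_l=0$ otherwise. The right side of (16) equals $\Delta'\cdot o$.

In a block with index $i$, put $t=c_i^2c_{i+1}^2$. Define $\Delta^\circ$ to be $\phi_i(1,-t,t^2,\dots,-t^{2N-1})$ on the first half of the block and its negative on the second half. Outside the blocks, put $\Delta^\circ=0$. Since $(b_i+x_i)^2+(b_i-x_i)^2-2b_i^2=2x_i^2$,

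$$\Delta^\circ\in W,\qquad(\Pi\Delta^\circ)_i=2\phi_i\frac{1-t^{2N}}{1-t^2}.$$

Each block has $\sum\Delta^\circ_l\bar\ell_l^2=0$, so it contributes nothing to later rows of $T\Delta^\circ$. Within a block, $T\Delta^\circ-o$ vanishes except at the visits to $b_i$ in the second half, where it equals $-\phi_it^{2N}$. By (15),

$$|\Delta-\Delta^\circ|\le2|T\Delta^\circ-o|\le C\sqrt N\,c(0)^{8N}|\phi|.$$

As $\|\Pi\|\le C\sqrt N$ and $c(0)<1$, the lemma follows. □

**Lemma 10.** *Fix $N$ and $K$. Consider a sequence of runs with $\Phi_0\le K$, and indices $k$ with $\rho:=\rho_k\to\infty$. For $s\in[0,1]$, let $r^\rho(s)$ be the coordinate $r$, at scale $\rho$, after $k+\lfloor s\rho^2\rfloor$ sweeps. Along a subsequence, $r^\rho$ converges uniformly to a positive solution of*

$$\dot r=M_N\,(\nu_1/r_1,\ \nu_2/r_2,\ \nu_3/r_3)^T,\tag{17}$$

*and the entries $\mathrm E\,ab_i$ of these iterates converge in measure to $c_i(r(s))$.*

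*Proof.* By Lemma 6, the values $\sigma^2$ of these sweeps sum to $O(1)$, and $|r|$ and $F_\rho$ stay bounded. Hence Lemma 8 applies. In particular, $A$ is bounded, its entries involving $x_i$ or $y_j$ tend to zero, and the $r_i$ are bounded away from zero for large $\rho$.

In a given sweep, let visit $l$ add $\Delta_l\ell_l^2$ to $S$. Then $|\Delta|=O(\sigma)$. Let $R_l$ be the variance of $\ell_l$ at the start of the sweep, minus its target. The target is met after visit $l$. Expanding the matrix inverse to first order therefore gives

$$R_l=\sum_{l'\le l}(\mathrm E\,\ell_l\ell_{l'})^2\Delta_{l'}+O(\sigma^2),\tag{18}$$

with moments taken at the start of the sweep. In particular, $|R|=O(\sigma)$.

Let $\Lambda^\rho(0)=0$, and let $\dot\Lambda^\rho=\rho\Delta$ on the time interval of length $\rho^{-2}$ belonging to each sweep. Then $\int_0^1|\dot\Lambda^\rho|^2\le C$. Along a subsequence, $r^\rho(0)$ converges, $\Lambda^\rho\to\Lambda$ uniformly, and $\dot\Lambda^\rho\to\dot\Lambda$ weakly in $L^2$. Since $\omega$ is bounded,

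$$\sum_l\Lambda^\rho_l(s)\ell_l^2=\sum_i\big(r_i^\rho(s)-r_i^\rho(0)\big)x_i^2+O(\rho^{-1/2}).$$

Thus $\Lambda(s)\in W$, and $r^\rho\to r=r(0)+\Pi\Lambda$ uniformly.

The derivative $\partial_\omega F_\rho=\langle\partial_\omega S,X-A\rangle$ is a combination of the $R_l$ with coefficients $O(\rho^{1/2})$. So $\int_0^1|\partial_\omega F_\rho|^2\,ds=O(1/\rho)$. By compactness and the uniqueness in Lemma 7, $\omega\to\omega(r(s))$ in measure. It follows that the coefficient matrix of (18) tends to $T$, that $\rho\,\mathrm E x_i^2\to\nu_i/r_i$, and that $\mathrm E\,ab_i\to c_i$. These convergences hold in measure and boundedly, hence in $L^2$.

Finally, pair (18) with $\rho\Delta'$, where $\Delta'\in W$. The left side becomes $\sum_i(\Pi\Delta')_i\,\rho\,\mathrm Ex_i^2$. The error term has integral $O(1/\rho)$. In the limit, $\dot\Lambda$ solves (16) almost everywhere with $\phi_i=\nu_i/r_i$. This is (17). □

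### 4.3 Failure of convergence

Put $z_i=\log r_i-\frac13\sum_j\log r_j$. The vector $z$ does not depend on the scale $\rho$. By homogeneity, (17) induces a vector field on the plane $\sum z_i=0$, up to a positive change of time.

**Lemma 11.** *For large $N$, there is a closed annulus $\mathcal A$ on which this field has no zero, and into which it points strictly along both boundary circles.*

*Proof.* These properties survive small uniform perturbations on $\mathcal A$. By Lemma 9, it is enough to treat

$$\frac d{ds}\log r_i=U_i:=\frac{2\nu_i}{r_i^2(1-c_i^4c_{i+1}^4)},$$

evaluated at $r_i=e^{z_i}$. Note that $z\cdot\dot z=\sum z_iU_i$.

*Step I: zeros.* At a zero, $U_1=U_2=U_3$. Both triples $(c_i)$ and $(r_i^2/\nu_i)$ are ordered in the same way as $(r_i)$. So $U_i=U_{i+1}$ implies

$$\operatorname{sign}(r_{i+1}-r_i)=\operatorname{sign}(c_{i+2}-c_i)=-\operatorname{sign}(r_i-r_{i-1}).$$

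On a cycle of length three, all these signs must vanish. Hence $z=0$.

*Step II: large $z$.* The numbers $U_ie^{2z_i}$ lie between two positive constants. So the positive terms of $\sum z_iU_i$ are bounded, while the term with the smallest $z_i$ tends to $-\infty$ as $|z|\to\infty$.

*Step III: small $z$.* At $z=0$, our choice of $q$ and $\chi$ gives $\theta_i=1200$, $c_i^2=19/20$ and $\nu_i=1261$. There

$$-\frac{d\log c}{d\log\theta}=\frac\theta{\theta+(1+c^2)/(1-c^2)^2}=\frac{20}{33},\qquad B:=\frac{d\log\nu}{d\log\theta}=\frac{1260+2280\cdot\frac{20}{33}}{1261}<3.$$

By symmetry, $\psi$ is unchanged to first order in $z$. Therefore

$$\log\frac{U_i(z)}{U_i(0)}=-(2+B)z_i+\Gamma(z_i+z_{i+1})+O(|z|^2),\qquad\Gamma=\frac{20}{33}\cdot\frac{4c^8}{1-c^8}>10.$$

Since $\sum z_iz_{i+1}=-|z|^2/2$, we obtain

$$z\cdot\dot z=U_1(0)\,(\Gamma/2-2-B)\,|z|^2+O(|z|^3),$$

which is positive for small $z\ne0$. □

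**Theorem 4.** *There is a feasible instance of (1), of singularity degree two, on which the cyclic iteration (3) does not converge. Even the matrices at the ends of the sweeps fail to converge.*

*Proof.* Fix $N$ and $\mathcal A$ as in Lemma 11, and choose $r$ with $z\in\mathcal A$. For large $\rho$, start from a multiplier $\lambda^0$ representing $(r,\omega(r))$ at scale $\rho$, with $|\lambda^0|\asymp\rho$. By (14) and Lemma 8, $\Phi_0\le K$ for some $K$ independent of $\rho$.

There is $\rho_*$ with the following property. In any run with $\Phi_0\le K$, if $\rho_k\ge\rho_*$ and $z\in\mathcal A$ after $k$ sweeps, then $z\in\mathcal A$ after $k+\lfloor\rho_k^2\rfloor$ sweeps. Otherwise Lemma 10 would produce a solution of (17) that starts in $\mathcal A$ and is not in its interior at time one, contrary to Lemma 11.

Choose the start with $\rho_0\ge\rho_*$. Then $z\in\mathcal A$ after $k$ sweeps for infinitely many $k$. Lemma 10, applied to these indices, yields a solution $r(s)$ that starts in $\mathcal A$. If $A^k$ converged, each $c_i(r(s))$ would be constant. Then each $\theta_i$ would be constant, and so would $z(s)$. This is impossible, because the field has no zero in $\mathcal A$.

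All constraints are equalities, so the same matrices $A^k$ arise from the prior $A(\lambda^0)$ with zero initial multipliers. The singularity degree is at most two by construction, and it is not one by Theorem 3(iii). □

## 5 Conclusion

In random order, ITML needs neither slack variables nor an interior point: it converges almost surely exactly when its constraints can be satisfied, and the running time acts as the slack parameter. In cyclic order, asymptotic feasibility and maximum rank persist, but convergence is guaranteed only up to singularity degree one. The constants and the exponent $\eta$ depend on the instance. The counterexample has dimension $7568$ and uses repeated constraints, and we have not tried to make it small.

## References

[1] H. H. Bauschke and J. M. Borwein. Legendre functions and the method of random Bregman projections. *J. Convex Anal.*, 4:27–67, 1997.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

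[3] L. M. Bregman. The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming. *USSR Comput. Math. Math. Phys.*, 7(3):200–217, 1967.

[4] Y. Censor and A. Lent. An iterative row-action method for interval convex programming. *J. Optim. Theory Appl.*, 34:321–353, 1981.

[5] J. Choi, C. Min, and B. Lee. Mathematical analysis on information-theoretic metric learning with application to supervised learning. Manuscript, December 2018.

[6] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 3:146–158, 1975.

[7] J. V. Davis, B. Kulis, P. Jain, S. Sra, and I. S. Dhillon. Information-theoretic metric learning. In *ICML*, pages 209–216, 2007.

[8] M. Halická, E. de Klerk, and C. Roos. On the convergence of the central path in semidefinite optimization. *SIAM J. Optim.*, 12:1090–1099, 2002.

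[9] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards*, 49:263–265, 1952.

[10] S. Højsgaard and S. Lauritzen. On some algorithms for estimation in Gaussian graphical models. arXiv:2112.10388.

[11] Z. Ji, M. Dudík, R. E. Schapire, and M. Telgarsky. Gradient descent follows the regularization path for general losses. In *COLT*, 2020.

[12] V. Kostic and S. Salzo. The method of Bregman projections in deterministic and stochastic convex feasibility problems. arXiv:2101.01704.

[13] B. Kulis, M. Sustik, and I. Dhillon. Learning low-rank kernel matrices. In *ICML*, pages 505–512, 2006.

[14] R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM J. Appl. Math.*, 29:243–253, 1975.

[15] T. P. Speed and H. T. Kiiveri. Gaussian Markov distributions over finite graphs. *Ann. Statist.*, 14:138–150, 1986.

[16] S. Sremac, H. Woerdeman, and H. Wolkowicz. Complete facial reduction in one step for spectrahedra. arXiv:1710.07410.

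[17] J. F. Sturm. Error bounds for linear matrix inequalities. *SIAM J. Optim.*, 10:1228–1248, 2000.
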